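\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\sxc}{sxc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\STAB}{STAB}

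\begin{document}

\title[Lower bounds for coderivatives with respect to a set]
{Lower bounds for coderivatives with respect to a set of normal cone mappings under linear independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract.}
Let $\cN$ be the normal cone mapping to a convex polyhedron with $k$ active constraints, and let $\cC$ be a convex polyhedron with $m\ge1$ active constraints, all $k+m$ normals being linearly independent. Each nonempty value of the classical coderivative of $\cN$ is then one convex cone. We show that the limiting coderivative with respect to $\cC$, studied by Thinh, Qin and Yao, has no comparable description. In the worst case its values need exactly $2^m$ convex pieces if $k\ge2$ and exactly $\lceil 3\cdot2^{m-2}\rceil$ if $k=1$, even for almost orthonormal normals. For $k=1$ we also give examples in which no upper estimate by subexponentially many convex sets has an asymptotically smaller relative error than the whole space, and examples in which the convex hull has extension complexity $2^{\Omega(m/\log m)}$. The subdifferential with respect to $\cC$ of a linear function with gradient $g$ needs exactly $2^{m-1}$ pieces in the worst case. One convex set approximates it from outside within $\|g\|/2$, while any constant below $1/2$ can require exponentially many.

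\smallskip
\noindent{\bf Keywords.} Coderivative with respect to a set; Extension complexity; Intersecting family; Linear independence; Normal cone mapping.

\noindent{\bf 2020 Mathematics Subject Classification.} 49J53, 49J52, 90C31, 90C60.\par}

\section{Introduction}

This paper asks how far formulas for the coderivative with respect to $\cC$ of the normal cone mapping $\cN(x):=N(x,\Theta)$ can be simplified when $\Theta,\cC\subset\R^n$ are convex polyhedra. The question is local. We therefore move the reference point to the origin, discard the inactive constraints, and write
\begin{align*}
\Theta&:=\{x\in\R^n\mid \ip{p_j}{x}\le0,\ j=1,\ldots,k\},\\
\cC&:=\{x\in\R^n\mid \ip{a_i}{x}\le0,\ i=1,\ldots,m\}.
\end{align*}
We work in the most favorable situation:
\begin{equation}\label{LI}
p_1,\ldots,p_k,a_1,\ldots,a_m\ \text{ are linearly independent.}\tag{LI}
\end{equation}

The classical coderivative of $\cN$ was described through pairs of faces by Dontchev and Rockafellar \cite{DR}, and through the constraint data by Henrion, Outrata and Surowiec \cite{HOS} and by Henrion, Mordukhovich and Nam \cite{HMN}. These descriptions are unions over many index sets. Under linear independence, however, each nonempty value collapses to the single convex cone
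\begin{equation}\label{Ku}
K(u):=\spn\{p_j\mid\ip{p_j}{u}=0\}+\cone\{p_j\mid \ip{p_j}{u}>0\}.
\end{equation}

Coderivatives adapted to the Aubin property relative to a set were introduced in \cite{MLYY,MWY,QTY,TQY0}. Thinh, Qin and Yao \cite{TQY} computed the limiting coderivative $D^*_{\cC}\cN$ of \cite{QTY,TQY0}, and noted that it agrees with that of \cite{MWY} for polyhedral $\cC$. Their Theorem~4.1 gives a union which, under \eqref{LI}, runs over all $2^m$ subsets of the constraints of $\cC$. Their Theorem~4.2(ii) proposes an analogue of the classical collapse, whose right-hand side equals
\begin{equation}\label{Eu}
E(u):=K(u)+\cone\{a_1,\ldots,a_m\}.
\end{equation}
This cone is an upper estimate, but it is never exact when $m\ge1$; see Remark~\ref{rem:source}. One may then look for a different short formula, for a short estimate with a small error, or for a short description of the convex hull. We show that each of these is impossible in general, already when $\Theta$ is a half-space.

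We know of no earlier lower bounds for these relative constructions. Hardness is known for a related polyhedral problem, the computation of error bounds for linear inequalities \cite{WTY}. Here the constraints are nondegenerate, and the complexity comes from the requirement that normals be tangent to $\cC$.

Several tools are borrowed. The doubling step in Section~\ref{sec:pieces} is the tent map, as used for neural networks in \cite{Tel}, and it is close to the exponential examples of Murty \cite{Mur} and Fathi \cite{Fat} for linear complementarity problems. The matching upper bound for a half-space uses Kleitman's theorem on intersecting families \cite{Kle}. The encoding of Boolean choices by positive parts in Section~\ref{sec:estimates} is familiar from neural network verification \cite{Kat}, and it lets us transfer the bounds of \cite{GJW,LRS}.

Our results, all under \eqref{LI} and with $m\ge1$, are the following.
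\begin{itemize}
\item The largest number of convex pieces needed by a value of $D^*_{\cC}\cN$ is $2^m$ for $k\ge2$ and $\lceil3\cdot2^{m-2}\rceil$ for $k=1$ (Theorem~\ref{thm:count}).
\item For suitable data with $k=1$, the relative error of every upper estimate by subexponentially many convex sets tends to $1$, the trivial bound (Theorem~\ref{thm:angle}).
\item For $k=1$, the convex hull of a value can need $2^{\Omega(m/\log m)}$ inequalities even with auxiliary variables, and membership in its polar is coNP-complete (Theorem~\ref{thm:hull}).
\item For the subdifferential with respect to $\cC$ of a linear function, the sharp number of pieces is $2^{m-1}$ and the sharp approximation threshold is $1/2$ (Theorem~\ref{thm:sub}).
\item For linear objectives, inserting the exact coderivative does not strengthen the bilevel optimality condition of \cite{TQY} (Theorem~\ref{thm:opt}).
\end{itemize}

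\section{Preliminaries}

Vectors carry the Euclidean norm. We write $[m]:=\{1,\ldots,m\}$ and $t_+:=\max\{t,0\}$, and $e_1,e_2,\ldots$ are the standard unit vectors. The span and the conic hull of the empty set are $\{0\}$. For $\varepsilon\in(0,1)$, a system of vectors is {\it $\varepsilon$-orthonormal} if its Gram matrix is within $\varepsilon$ of the identity in the spectral norm. Such a system is linearly independent. The usual Fr\'echet normal cone is denoted by $\hat N$.

\begin{definition}[\cite{TQY0,TQY}]
Let $\Omega,Z\subset\R^s$ with $Z$ closed and convex. For $x\in\Omega\cap Z$, put
$$\hat N_Z(x,\Omega):=\hat N(x,\Omega\cap Z)\cap\R_+(Z-x).$$
The {\it limiting normal cone with respect to} $Z$, denoted by $N_Z(\bar x,\Omega)$, is the outer limit of $\hat N_Z(x,\Omega)$ as $x\to\bar x$ in $\Omega\cap Z$. For $\bar x^*\in\cN(0)$ and $f:\R^n\to\R$, the {\it limiting coderivative} and {\it subdifferential with respect to} $\cC$ are
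\begin{align*}
D^*_{\cC}\cN(0,\bar x^*)(u)&:=\{v\mid (v,-u)\in N_{\cC\times\R^n}((0,\bar x^*),\gph\cN)\},\\
\partial_{\cC}f(0)&:=\{v\mid (v,-1)\in N_{\cC\times\R}((0,f(0)),\epi f)\}.
\end{align*}
\end{definition}

We abbreviate $D(u):=D^*_{\cC}\cN(0,\bar x^*)(u)$. Our lower bounds concern $D(0)$, the value that enters the stability criteria and optimality conditions of \cite{TQY}.

\begin{definition}
For $\Omega\subset\R^n$, let $\cov\Omega$ be the least number of convex sets whose union is $\Omega$. For a convex polyhedron $P$, the {\it extension complexity} $\xc P$ is the least number of inequalities in a system of linear equations and inequalities whose solution set has $P$ as an affine image. Using one linear matrix inequality instead, and counting its order, defines $\sxc P$.
\end{definition}

Neither $\xc$ nor $\sxc$ increases under affine images or intersections with affine subspaces. A family of sets is {\it intersecting} if any two members, equal or not, have a common element. An intersecting family of subsets of $[m]$ contains no complementary pair, so it has at most $2^{m-1}$ members. We need three published results.

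\begin{theorem}[Kleitman \cite{Kle}]\label{thm:Kle}
For $m\ge2$, the union of two intersecting families of subsets of $[m]$ has at most $2^m-2^{m-2}$ members.
\end{theorem}

\begin{theorem}[Hoeffding \cite{Hoe}]\label{thm:Hoe}
Let $Z_1,\ldots,Z_r$ be independent random variables, with $Z_l$ confined to an interval of length $\rho_l$. Then, for $t>0$,
$$\mathbb P\Big(\sum_l(Z_l-\mathbb EZ_l)\ge t\Big)\le\exp\Big(-2t^2\Big/\sum_l\rho_l^2\Big).$$
\end{theorem}

For a graph $H$, let $\STAB(H)$ be the convex hull of the incidence vectors of its independent sets.

\begin{theorem}\label{thm:stab}
There is $c>0$ for which the following hold.

{\rm(i) (G\"o\"os, Jain and Watson \cite{GJW})} There are graphs $H$ of uniformly bounded degree, with arbitrarily large numbers $\nu$ of vertices, such that $\xc\STAB(H)\ge2^{c\nu/\log\nu}$.

{\rm(ii) (Lee, Raghavendra and Steurer \cite{LRS})} There are graphs $H$, with arbitrarily large numbers $\nu$ of vertices, such that $\sxc\STAB(H)\ge2^{\nu^c}$.
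\end{theorem}

\section{The number of convex pieces of the coderivative with respect to a set}\label{sec:pieces}

We begin by putting the coderivative in a convenient form. For $y\in\R^n$, a convex set $K\subset\R^n$, and $T\subset[m]$, define
\begin{align*}
W(y)&:=\Big\{v=y+\sum_{i=1}^m\lambda_ia_i\ \Big|\ \lambda_i\ge0,\ \lambda_i\ip{a_i}{v}\le0\ \ \forall i\in[m]\Big\},\\
P_T(K)&:=\{v\in K+\cone\{a_i\mid i\in T\}\mid \ip{a_i}{v}\le0\ \ \forall i\in T\}.
\end{align*}
Each $P_T(K)$ is convex. Taking for $T$ the support of $\lambda$ shows that $\bigcup_{y\in K}W(y)=\bigcup_TP_T(K)$. We have $y\in W(y)$ and $W(ty)=tW(y)$ for $t>0$. Summing the inequalities $\lambda_i\ip{a_i}{v}\le0$ gives $\|v\|^2\le\ip yv$, that is,
\begin{equation}\label{ball}
\|v-y/2\|\le\|y\|/2\quad\text{for all }v\in W(y).
\end{equation}
In particular, $W(0)=\{0\}$.

Part (i) of the next proposition restates \cite[Theorem~4.1]{TQY} under \eqref{LI}. We include a direct proof.

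\begin{proposition}\label{prop:formula}
{\rm(i)} Assume \eqref{LI}, and let $\bar x^*=\sum_j\bar\nu_jp_j$ with $\bar\nu_j\ge0$. Then $D(u)\ne\emptyset$ if and only if $\bar\nu_j\ip{p_j}{u}=0$ for all $j$, and in that case
\begin{equation}\label{formula}
D(u)=\bigcup_{T\subset[m]}P_T(K(u))=\bigcup_{y\in K(u)}W(y).
\end{equation}

{\rm(ii)} If $a_1,\ldots,a_m$ are linearly independent and $f=\ip g\cdot$, then $\partial_{\cC}f(0)=W(g)$.
\end{proposition}

\begin{proof}
(i) Complete the $p_j$ and $a_i$ to a basis. Describe $x$ by its scalar products with the basis vectors, and $x^*$ by its coefficients in the basis. In these coordinates $\gph\cN\cap(\cC\times\R^n)$ is a Cartesian product of $k$ copies of
$$\Gamma:=(\R_-\times\{0\})\cup(\{0\}\times\R_+),$$
of $m$ copies of $\R_-$, and of a linear subspace. Let $(x,x^*)$ be a point of this set, with $x^*=\sum_j\nu_jp_j$, and put $T:=\{i\mid\ip{a_i}{x}=0\}$. The pair $(v,-u)$ is a Fr\'echet normal there exactly when
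$$v=\sum_j\beta_jp_j+\sum_{i\in T}\lambda_ia_i,\quad\lambda_i\ge0,\quad(\beta_j,-\ip{p_j}{u})\in\hat N\big((\ip{p_j}{x},\nu_j),\Gamma\big).$$
Being a normal with respect to $\cC\times\R^n$ adds the conditions $\ip{a_i}{v}\le0$ for $i\in T$.

Only finitely many closed cones arise, so the outer limit is the union of those that occur arbitrarily near $(0,\bar x^*)$. The factors vary independently, and every $T$ occurs. If $\bar\nu_j>0$, the normal cone to the $j$th copy of $\Gamma$ is $\R\times\{0\}$. If $\bar\nu_j=0$, it is any one of $\R\times\{0\}$, $\{0\}\times\R$ and $\R_+\times\R_-$. This gives the condition on $u$. It also shows that $\beta_j$ is free, nonnegative or zero according as $\ip{p_j}{u}$ is zero, positive or negative, which is \eqref{formula}.

(ii) At a point $(x,f(x))$ with $x\in\cC$ and active set $T$, the Fr\'echet normals to $\epi f$ with respect to $\cC\times\R$ are the pairs $(v,-t)$ with $t\ge0$ and $v\in P_T(\{tg\})$. Above the graph their last component vanishes. Again there are finitely many closed cones and every $T$ occurs. Taking $t=1$ proves the assertion.
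\end{proof}

Thus $D(0)$ does not depend on $\bar x^*$, and it contains every $D(u)$. Under \eqref{LI}, the coefficient $\lambda_i(v)$ of $a_i$ is a linear function of $v\in\spn\{p_1,\ldots,p_k,a_1,\ldots,a_m\}$.

\begin{remark}\label{rem:source}
In \cite[Theorem~4.2(ii)]{TQY}, the cone $E(u)$ of \eqref{Eu} is intersected with a union of cones $\{v\mid\ip{a_i}{v}\le0\ \forall i\in T\}$. Under \eqref{LI} that union includes the term $T=\emptyset$, so it is $\R^n$. The inclusion $D(u)\subset E(u)$ holds by \eqref{formula}. The asserted equality fails whenever $m\ge1$, because $v=a_1$ lies in $E(u)$ and has $\lambda_1(v)\ip{a_1}{v}>0$. For instance, if $p_1=(1,1)$ and $a_1=(0,-1)$, then
$$D(0)=\R(1,1)\cup\{v\mid0\le v_2\le v_1\},\qquad E(0)=\{v\mid v_2\le v_1\}.$$
\end{remark}

We say that $v\in D(0)$ has {\it type} $T$ if $\lambda_i(v)>0$ for $i\in T$ and $\ip{a_i}{v}>0$ for $i\notin T$. Such a vector has $\lambda_i(v)=0$ for $i\notin T$. We also put
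$$T(v):=\{i\in[m]\mid\ip{a_i}{v}\le0\},\qquad\cF(y):=\{T(v)\mid v\in W(y)\}.$$

\begin{proposition}\label{prop:types}
{\rm(i)} Under \eqref{LI}, no convex subset of $D(0)$ contains vectors of two different types.

{\rm(ii)} For every $y\in\R^n$, we have $W(y)=\bigcup_{T\in\cF(y)}P_T(\{y\})$, and $\cF(y)$ is either $\{\emptyset\}$ or an intersecting family.
\end{proposition}

\begin{proof}
(i) Let $v,v'$ have types $T\ne T'$, say with $i\in T\setminus T'$. For small $t>0$, the vector $w=tv+(1-t)v'$ satisfies $\lambda_i(w)>0$ and $\ip{a_i}{w}>0$. Hence $w\notin D(0)$.

(ii) If $v=y+\sum_i\lambda_ia_i\in W(y)$, then $\lambda$ vanishes outside $T(v)$, so $v\in P_{T(v)}(\{y\})$. Let $v'=y+\sum_i\lambda_i'a_i\in W(y)$, and suppose that $T(v)\cap T(v')=\emptyset$. We have
$$\|v-v'\|^2=\sum_i(\lambda_i-\lambda_i')\big(\ip{a_i}{v}-\ip{a_i}{v'}\big).$$
For $i\in T(v)$, the term is nonpositive since $\lambda_i'=0$ and $\ip{a_i}{v}\le0<\ip{a_i}{v'}$. The same holds for $i\in T(v')$ by symmetry, and the other terms vanish. Thus $v=v'$ and $T(v)=\emptyset$. The argument now applies to every $v'\in W(y)$, so $\cF(y)=\{\emptyset\}$.
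\end{proof}

The next proposition produces many types from a triangular system.

\begin{proposition}\label{prop:real}
For $i\in[m]$, let $t_i$ be a linear form in $\beta\in\R^k$ and $\mu_1,\ldots,\mu_{i-1}$. Suppose that for each $T$ in a family $\cF$ of subsets of $[m]$ there is a point $(\beta^T,\mu^T)\in\R^k\times\R^m$ at which
\begin{equation}\label{tri}
0<\mu_i\le t_i\quad(i\in T),\qquad t_i<0=\mu_i\quad(i\notin T).
\end{equation}
Then, for every $\varepsilon\in(0,1)$, there is an $\varepsilon$-orthonormal system $p_1,\ldots,p_k,a_1,\ldots,a_m$ in $\R^{k+m}$ such that $W(\sum_j\beta_j^Tp_j)$ contains a vector of type $T$ for each $T\in\cF$.
\end{proposition}

\begin{proof}
Write $t_i=\sum_jB_{ij}\beta_j+\sum_{l<i}L_{il}\mu_l$. For $\delta>0$, prescribe unit vectors, with the $p_j$ mutually orthogonal, by
$$\ip{a_i}{p_j}=-\delta^iB_{ij},\qquad\ip{a_i}{a_l}=-\delta^{i-l}L_{il}\quad(l<i).$$
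The prescribed Gram matrix tends to the identity as $\delta\to0$. So, for small $\delta$, such vectors exist and are $\varepsilon$-orthonormal. For $v=\sum_j\beta_jp_j+\sum_i\delta^i\mu_ia_i$ we obtain
$$\delta^{-i}\ip{a_i}{v}=w_i^\delta(\beta,\mu):=\mu_i-t_i-\sum_{l>i}\delta^{2(l-i)}L_{li}\mu_l.$$
Fix $T\in\cF$ and consider the following linear system in $\mu$:
$$w_i^\delta(\beta^T,\mu)=w_i^0(\beta^T,\mu^T)\quad(i\in T),\qquad\mu_i=0\quad(i\notin T).$$
At $\delta=0$ it is triangular with unit diagonal, and its solution is $\mu^T$. Hence it is solvable for small $\delta$, and its solution tends to $\mu^T$. By \eqref{tri}, for small $\delta$ this solution has $\mu_i>0\ge w_i^\delta$ on $T$ and $\mu_i=0<w_i^\delta$ off $T$. The corresponding $v$ is as required. One $\delta$ serves for all $T$, since $\cF$ is finite.
\end{proof}

We can now determine the worst case exactly.

\begin{theorem}\label{thm:count}
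Let $k,m\ge1$, and assume \eqref{LI}. For all $\bar x^*\in\cN(0)$ and $u\in\R^n$,
$$\cov D(u)\le\begin{cases}\lceil3\cdot2^{m-2}\rceil&\text{if }k=1,\\ 2^m&\text{if }k\ge2.\end{cases}$$
For all $k,m\ge1$ and $\varepsilon\in(0,1)$, equality holds at $u=0$ for some $\varepsilon$-orthonormal system in $\R^{k+m}$.
\end{theorem}

\begin{proof}
We first prove the upper bounds. The bound $2^m$ follows from \eqref{formula}, and it also settles $k=m=1$. Let $k=1$, $m\ge2$ and $D(u)\neq\emptyset$. Every nonzero vector of $D(u)$ is a positive multiple of a vector in $W(p_1)$ or $W(-p_1)$. Thus only the sets $T\in\cF(p_1)\cup\cF(-p_1)$ are needed in \eqref{formula}. If both families are intersecting, Theorem~\ref{thm:Kle} gives at most $3\cdot2^{m-2}$ sets. Otherwise, by Proposition~\ref{prop:types}(ii), there are at most $2^{m-1}+1\le3\cdot2^{m-2}$.

For the lower bounds, Propositions~\ref{prop:types}(i) and~\ref{prop:real} reduce the task to solving \eqref{tri} for the stated number of sets $T$. We use the following doubling step. Suppose that $t_q$ and $s$ are linear forms in $\beta,\mu_1,\ldots,\mu_{q-1}$, and define
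\begin{equation}\label{tent}
t_{i+1}:=4\mu_i-2t_i-s\qquad(q\le i<m).
\end{equation}
Given $T$, put $\theta_{m+1}:=0$ and $\theta_i:=\pm(1+\theta_{i+1})/2$ for $i=m,\ldots,q$, with the plus sign exactly when $i\in T$. For these $i$ we have $0<|\theta_i|<1$ and
$$\theta_{i+1}=2|\theta_i|-1=4(\theta_i)_+-2\theta_i-1.$$
So, if $s=1$ and $t_q=\theta_q$, the choice $\mu_i=(\theta_i)_+$ gives $t_i=\theta_i$ and satisfies \eqref{tri} for all $i\ge q$.

{\it Case 1: $k\ge2$.} Take $q=1$, $s=\beta_1$ and $t_1=\beta_2$. The choice $\beta=(1,\theta_1,0,\ldots,0)$ works for every $T\subset[m]$.

{\it Case 2: $k=m=1$.} Take $t_1=\beta$. The points $(\beta,\mu_1)=(1,1)$ and $(-1,0)$ realize both subsets of $[1]$.

{\it Case 3: $k=1$ and $m\ge2$.} Take $q=3$ and
$$t_1=\beta,\qquad t_2=2\mu_1-\beta,\qquad t_3=4\beta-9\mu_1+12\mu_2,\qquad s=\tfrac14\mu_1+\mu_2,$$
the last two forms being unused if $m=2$. For $T\cap\{1,2\}\ne\emptyset$, put $\eta:=\theta_3/4$ and choose $(\beta,\mu_1,\mu_2)$ from the table
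$$\begin{array}{c|ccc|cc}
T\cap\{1,2\}&\beta&\mu_1&\mu_2&t_1&t_2\\\hline
\{1\}&9+\eta&4&0&9+\eta&-1-\eta\\
\{2\}&-3+\eta&0&1&-3+\eta&3-\eta\\
\{1,2\}&3+\eta&2&1/2&3+\eta&1-\eta
\end{array}$$
Since $|\eta|<1/4$, each row satisfies \eqref{tri} for $i=1,2$. Each row also has $s=1$ and $t_3=\theta_3$. The doubling step thus realizes all $3\cdot2^{m-2}$ sets that meet $\{1,2\}$.
\end{proof}

\begin{remark}
For $k\ge m$ the worst case is generic. Indeed, suppose that \eqref{LI} holds and that the matrix $(\ip{a_i}{p_j})$ has rank $m$. For each $T$ we can choose $y\in K(0)$ so that $v=y+\sum_{i\in T}a_i$ satisfies $\ip{a_i}{v}=0$ on $T$ and $\ip{a_i}{v}=1$ off $T$. Every type occurs, so $\cov D(0)=2^m$.
\end{remark}

Formula \eqref{formula} makes $m$ binary choices. The parity argument of Lubin, Vielma and Zadik \cite{LVZ} shows that even unbounded integer variables cannot reduce this number.

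\begin{corollary}
Take the extremal data constructed in Theorem~\ref{thm:count}. If $M$ is convex and
$$D(0)=\{v\mid(v,y,z)\in M\text{ for some }y\in\R^s,\ z\in\mathbb Z^d\},$$
then $d\ge m$.
\end{corollary}

\begin{proof}
There are more than $2^{m-1}$ types. List them by nonincreasing cardinality and choose a vector $v^T$ of each type. If $T$ precedes $T'$, fix some $i\in T\setminus T'$. Since $D(0)$ is a cone, we may rescale the vectors successively so that $\ip{a_i}{v^T+v^{T'}}>0$ for all such pairs. Then no midpoint of two of these vectors lies in $D(0)$. If $d<m$, two of them have lifts to $M$ whose $z$-components agree modulo $2$. The midpoint of these lifts gives a contradiction.
\end{proof}

\section{Upper estimates of the coderivative with respect to a set}\label{sec:estimates}

Theorem~\ref{thm:count} leaves open whether a few convex sets can give a good upper estimate. Since $0\in D(0)$, even the estimate $D(0)\subset\R^n$ has relative error $\dist(y,D(0))/\|y\|\le1$ at each $y\ne0$. We show that any fixed improvement on this constant can cost exponentially many pieces. The data are as follows.

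\begin{example}\label{ex:stair}
Let $d\ge2$. In $\R^d$, take $\mathbf 1=(1,\ldots,1)$ and the $d-1$ vectors
$$a_t:=2e_{t+1}-e_t\quad(t=2,\ldots,d),\qquad\text{where }e_{d+1}:=0.$$
Write $W_0$ for the mapping $W$ of this block, and put $z_s:=e_1+\cdots+e_s$ for $s\in[d]$.

For $m\ge d$, let $r:=\lfloor m/(d-1)\rfloor\ge m/(2d)$. Take $r$ copies of the block in orthogonal coordinates. Add $m-r(d-1)$ further coordinates, whose unit vectors are the remaining normals of $\cC$. Let $k=1$, and let $p=p_1$ equal $\mathbf 1$ on each block and $0$ on the added coordinates. The $a_i$ are independent and vanish in the first coordinate of each block, so \eqref{LI} holds. Vectors of $W(\beta p)$ vanish in the added coordinates, which we suppress. Then
\begin{equation}\label{prod}
W(\beta p)=W_0(\beta\mathbf 1)^r,\qquad D(0)=\bigcup_{\beta\in\R}W_0(\beta\mathbf 1)^r.
\end{equation}
\end{example}

\begin{proposition}\label{prop:stair}
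The data of Example~\ref{ex:stair} have the following properties.

{\rm(i)} If $\beta\le0$, all vectors of $W_0(\beta\mathbf 1)$ are componentwise nonpositive.

{\rm(ii)} The set $W_0(\mathbf 1)$ contains $z_1,\ldots,z_d$. For each $v\in W_0(\mathbf 1)$ there is $s\in[d]$ such that
$$v_1=\cdots=v_s=1,\qquad0\le v_{s+l}\le2^{1-l}\quad(1\le l\le d-s).$$

{\rm(iii)} Let $c\in\conv\{z_1,\ldots,z_d\}$. Every union of fewer than $\exp(m/d^2)$ convex sets that contains $W(p)$ also contains a point $y$ with $\|y-(c,\ldots,c)\|\le\sqrt r$.
\end{proposition}

\begin{proof}
Put $\lambda_0=\lambda_1=0$ and $v_{d+1}=0$. A vector $v\in W_0(\beta\mathbf 1)$ is described by
$$v_t=\beta-\lambda_t+2\lambda_{t-1},\qquad\lambda_t\ge0,\qquad\lambda_t>0\ \Rightarrow\ v_{t+1}\le v_t/2$$
for $t\in[d]$. In particular, $v_1=\beta$. If $v_t>\beta$, then $\lambda_{t-1}>0$ and so $v_t\le v_{t-1}/2$. Induction gives $v_t\le\beta_+$ for all $t$, which proves (i).

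Now let $\beta=1$. If $t\le d$ and $v_t<1$, then $\lambda_t>0$ and so $v_{t+1}\le v_t/2$. A negative coordinate would therefore force $v_{d+1}<0$. Hence $0\le v_t\le1$, and after the first coordinate below $1$ each coordinate is at most half of the preceding one. The vector $z_s$ is obtained from $\lambda_t=(2^{t-s}-1)_+$. This proves (ii).

For (iii), let $X=(X^1,\ldots,X^r)$ have independent blocks, each with values in $\{z_1,\ldots,z_d\}$ and mean $c$. Then $X\in W(p)$ by \eqref{prod}. If $L$ convex sets cover $W(p)$, one of them, say $K$, has $\mathbb P(X\in K)\ge1/L$. Let $y\in K$ be the projection of $\mathbb EX$ onto the convex hull of the finitely many values of $X$ that lie in $K$. We may assume that $\rho:=\|y-\mathbb EX\|>0$. Put $h:=(y-\mathbb EX)/\rho$, with blocks $h^1,\ldots,h^r$.

The event $X\in K$ implies $\ip{h}{X-\mathbb EX}\ge\rho$. The variable $\ip{h^l}{X^l}$ stays in an interval of length at most $\sqrt d\,\|h^l\|$. Theorem~\ref{thm:Hoe} gives $1/L\le\exp(-2\rho^2/d)$. Since $\ln L<m/d^2\le2r/d$, we conclude that $\rho^2\le r$.
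\end{proof}

\begin{theorem}\label{thm:angle}
For every $\varepsilon\in(0,1)$ there is an integer $d$ such that, for all $m\ge d$, the data of Example~\ref{ex:stair} have the following property. Every union of fewer than $\exp(m/d^2)$ convex sets that contains $D(0)$ also contains a vector $y\ne0$ with
\begin{equation}\label{angle}
\ip yv\le\varepsilon\|y\|\,\|v\|\quad\text{for all }v\in D(0).
\end{equation}
In particular, $\dist(y,D(0))\ge\sqrt{1-\varepsilon^2}\,\|y\|$.
\end{theorem}

\begin{proof}
Choose $d$ with $\sqrt{\ln d}\ge1+5/\varepsilon$, and let $c_t:=t^{-1/2}$ for $t\in[d]$. This vector is positive and decreasing with $c_1=1$, so it lies in $\conv\{z_1,\ldots,z_d\}$. Also $\|c\|^2\ge\ln d$. For $v\in W_0(\mathbf 1)$, Proposition~\ref{prop:stair}(ii) gives
$$\ip cv\le\sum_{t\le s}t^{-1/2}+2\le2\sqrt s+2\le4\sqrt s\le4\|v\|.$$
The inequality $\ip cv\le4\|v\|$ extends to $W_0(\beta\mathbf 1)$ by scaling if $\beta>0$, and by Proposition~\ref{prop:stair}(i) if $\beta\le0$. By \eqref{prod} and the Cauchy--Schwarz inequality,
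$$\ip{(c,\ldots,c)}{v}\le4\sqrt r\,\|v\|\quad\text{for all }v\in D(0).$$
The point $y$ from Proposition~\ref{prop:stair}(iii) therefore satisfies $\ip yv\le5\sqrt r\,\|v\|$ on $D(0)$. It also satisfies
$$\|y\|\ge(\sqrt{\ln d}-1)\sqrt r\ge5\sqrt r/\varepsilon.$$
This proves \eqref{angle}. Finally, for $v\in D(0)$,
\[\|y-v\|^2\ge\|y\|^2-2\varepsilon\|y\|\,\|v\|+\|v\|^2\ge(1-\varepsilon^2)\|y\|^2.\qedhere\]
\end{proof}

We turn to the smallest convex upper estimate, $\conv D(0)$. It is the sum of the $2^m$ polyhedral cones $P_T(K(0))$, each given by at most $2m$ inequalities. Hence $\xc\conv D(0)\le2m\,2^m$. The next theorem shows that the exponent is correct up to a logarithmic factor.

\begin{theorem}\label{thm:hull}
There is $c>0$ such that the following hold for each fixed rational $\varepsilon\in(0,1)$, within the class of $\varepsilon$-orthonormal systems with $k=1$.

{\rm(i)} For infinitely many $m$ there is a system with $\xc\conv D(0)\ge2^{cm/\log m}$.

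{\rm(ii)} For infinitely many $m$ there is a system with $\sxc\conv D(0)\ge2^{m^c}$.

{\rm(iii)} Given a rational system and a rational vector $h$, it is coNP-complete to decide whether $\ip hv\le0$ for all $v\in D(0)$.
\end{theorem}

\begin{proof}
Let $H=(V,\mathcal E)$ be a graph with vertex degrees $d_i$. Put $m:=1+2|V|+4|\mathcal E|$ and $\delta:=\varepsilon/(2m)$. The normal of $\Theta$ is $p$. The normals of $\cC$ are $a_0$, vectors $a_{i,s}$ for $i\in V$ and $s=\pm1$, and vectors $a_{e,\sigma}$ for $e\in\mathcal E$ and $\sigma\in\{\pm1\}^e$. All are unit vectors, and their only nonzero mutual scalar products are
\begin{gather*}
\ip p{a_0}=-\delta,\qquad\ip{a_0}{a_{i,s}}=-\delta(1-\delta^2d_i),\\
\ip{a_0}{a_{e,\sigma}}=\delta^2,\qquad\ip{a_{i,s}}{a_{e,\sigma}}=-\delta s\sigma_i\quad(i\in e).
\end{gather*}
In each row of this Gram matrix $G$, the absolute values of the off-diagonal entries sum to at most $m\delta<\varepsilon$. So the system exists and is $\varepsilon$-orthonormal.

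Write
$$v=\beta p+\tau a_0+\delta\sum_{i,s}z_{i,s}a_{i,s}+\delta^2\sum_{e,\sigma}y_{e,\sigma}a_{e,\sigma},$$
and put $\xi_i:=z_{i,1}-z_{i,-1}$ and $Y_e:=\sum_\sigma y_{e,\sigma}$. By \eqref{formula}, $v\in D(0)$ if and only if $\tau,z,y\ge0$, $\tau\ip{a_0}{v}\le0$, and
\begin{align}
z_{i,s}>0\ &\Rightarrow\ z_{i,s}\le(1-\delta^2d_i)\tau+\delta^2s\sum_{e\ni i}\sum_\sigma\sigma_iy_{e,\sigma},\label{cz}\\
y_{e,\sigma}&\le(\sigma_i\xi_i+\sigma_j\xi_j-\tau)_+\qquad(e=\{i,j\}).\label{cy}
\end{align}
The variable $\beta$ appears only in the condition $\tau\ip{a_0}{v}\le0$, which holds whenever $\beta$ is large enough.

We claim that $R:=\max z_{i,s}\le\tau$ on $D(0)$. Suppose that $R>\tau$. The sum over $\sigma$ of the right-hand sides of \eqref{cy} is convex in $(\xi_i,\xi_j)\in[-R,R]^2$ and equals $2R-\tau$ at each corner. Thus $Y_e\le2R-\tau$. Applying \eqref{cz} to a largest $z_{i,s}$ gives
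$$R\le\tau+2\delta^2d_i(R-\tau)<R,$$
because $2\delta^2d_i<1$. This contradiction proves the claim.

It follows that $|\xi_i|\le\tau$. So $y_{e,\sigma}$ can be positive only if $\sigma_i\xi_i>0$ and $\sigma_j\xi_j>0$, which happens for at most one $\sigma$. Consequently,
\begin{equation}\label{Ye}
Y_e\le(|\xi_i|+|\xi_j|-\tau)_+\le\tau.
\end{equation}
On the other hand, for each $\chi\in\{\pm1\}^V$ there is a vector $v^\chi\in D(0)$ with $\tau=1$, $z_{i,\chi_i}=1$, $y_{e,\chi|_e}=1$, and all other $z$ and $y$ equal to zero. Indeed, \eqref{cz} and \eqref{cy} then hold with equality at the positive coordinates.

(i) and (ii). Intersect $\conv D(0)$ with the affine subspace
$$\tau=1,\qquad Y_e=\tau,\qquad y_{e,(1,1)}=0\qquad(e\in\mathcal E).$$
We show that the image of this section under $v\mapsto(z_{i,1})_{i\in V}$ is $\STAB(H)$. The image contains $\STAB(H)$, as the vectors $v^\chi$ with $\{i\mid\chi_i=1\}$ independent show.

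Conversely, write a point of the section as a convex combination, with positive weights, of vectors of $D(0)$. By \eqref{Ye} and $y\ge0$, each of these vectors satisfies $Y_e=\tau$ and $y_{e,(1,1)}=0$. If it has $\tau=0$, then $z=0$. If it has $\tau>0$, equality in \eqref{Ye} forces $\xi_i=\pm\tau$ and $z_{i,1}=(\xi_i)_+$ at every nonisolated vertex, and no edge has $\xi_i=\xi_j=\tau$. At isolated vertices, $0\le z_{i,1}\le\tau$. In all cases $(z_{i,1})_{i\in V}\in\tau\STAB(H)$, which gives the opposite inclusion.

Assertions (i) and (ii) now follow from Theorem~\ref{thm:stab}, since $m=O(|V|)$ for bounded degree and $m=O(|V|^2)$ in general.

(iii) A negative answer is certified by a set $T$ and checked by linear programming over $P_T(K(0))$. So the problem is in coNP. For hardness, let $\psi(v)$ be the sum of the $y_{e,\sigma}$ over all edges $e$ and all nonconstant $\sigma$. By \eqref{cy}, $\psi(v)$ is at most a convex function of $\xi\in[-\tau,\tau]^V$ whose value at the vertex $\tau\chi$ is $\tau$ times the size of the cut defined by $\chi$. The vector $v^\chi$ attains this value for $\tau=1$. Therefore, for an integer $\kappa\ge1$, the linear form $\psi-(\kappa-1)\tau$ is positive somewhere on $D(0)$ exactly when $H$ has a cut with at least $\kappa$ edges. Deciding the latter is NP-complete \cite{GJS}.

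It remains to make the data rational in polynomial time. By diagonal dominance, $G$ is an explicit nonnegative rational combination of the matrices $e_ie_i^\top$ and $(e_i\pm e_j)(e_i\pm e_j)^\top$. A positive rational number $b/b'=bb'/b'^2$ is a sum of $O(1+\log(bb'))$ rational squares, read off from the binary expansion of $bb'$. This yields a rational matrix $A$ of polynomial size with $G=A^\top A$. We take its columns as the normals. By \eqref{LI}, a rational $h$ representing $\psi-(\kappa-1)\tau$ is found by solving a linear system.
\end{proof}

\begin{remark}
Testing whether a given rational vector belongs to $D(u)$ is easy under \eqref{LI}: one computes its coefficients and checks signs. The bounds above concern describing the whole set and optimizing over it.
\end{remark}

\section{Applications to subdifferentials and optimality conditions with respect to a set}

\subsection{Subdifferentials with respect to a set of linear functions}
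By Proposition~\ref{prop:formula}(ii), the same phenomena occur for the subdifferential of a linear function.

\begin{theorem}\label{thm:sub}
Let $m\ge1$, let $a_1,\ldots,a_m$ be linearly independent, and let $f=\ip g\cdot$.

{\rm(i)} We have $\cov\partial_{\cC}f(0)\le2^{m-1}$. For every $m$ and $\varepsilon\in(0,1)$, equality holds for some $\varepsilon$-orthonormal system $g,a_1,\ldots,a_m$.

{\rm(ii)} Every point of $\conv\partial_{\cC}f(0)$ is within $\|g\|/2$ of $\partial_{\cC}f(0)$.

{\rm(iii)} For every $\theta\in(0,1/2)$ there is an integer $d$ such that, for each $m\ge d$, some data have the following property. Every union of fewer than $\exp(m/d^2)$ convex sets that contains $\partial_{\cC}f(0)$ also contains a point at distance more than $\theta\|g\|$ from $\partial_{\cC}f(0)$.

{\rm(iv)} Maximizing a linear function over $\partial_{\cC}f(0)$ is NP-hard for rational data.
\end{theorem}

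\begin{proof}
(i) The upper bound follows from Proposition~\ref{prop:types}(ii). For equality, use \eqref{tent} with $k=1$, $q=2$, $t_1=s=\beta$ and $t_2=2\mu_1-\beta$. The choice $\beta=1$, $\mu_1=(1+\theta_2)/2$ solves \eqref{tri} for every $T$ containing $1$. By Proposition~\ref{prop:real}, the set $W(p_1)$ contains vectors of $2^{m-1}$ types. Take $g=p_1$ and apply Proposition~\ref{prop:types}(i).

(ii) Let $y=\sum_l\alpha_lv^l$ be a convex combination of points of $W(g)$. The mean minimizes the mean squared distance, so \eqref{ball} gives
$$\sum_l\alpha_l\|v^l-y\|^2\le\sum_l\alpha_l\|v^l-g/2\|^2\le\|g\|^2/4.$$
Hence some $v^l$ is within $\|g\|/2$ of $y$.

(iii) Use Example~\ref{ex:stair} with $g=p$, so that $\|g\|=\sqrt{rd}$. The point $c:=(z_1+z_d)/2$ has distance $\frac12\sqrt{d-1}$ from each $z_s$. By Proposition~\ref{prop:stair}(ii), each point of $W_0(\mathbf 1)$ is within $2$ of some $z_s$. By \eqref{prod}, the point $y$ from Proposition~\ref{prop:stair}(iii) thus satisfies
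$$\dist(y,W(p))\ge\big(\tfrac12\sqrt{d-1}-3\big)\sqrt r.$$
The right-hand side exceeds $\theta\sqrt{rd}$ once $d$ is large enough in terms of $\theta$.

(iv) In the proof of Theorem~\ref{thm:hull}, remove $a_0$ from the normals of $\cC$ and take $g=a_0$. Then $W(g)$ is described by $\beta=0$, $\tau=1$, $z,y\ge0$, \eqref{cz} and \eqref{cy}. The same argument shows that the maximum of $\psi$ over $W(g)$ is the size of a largest cut of $H$.
\end{proof}

\subsection{Optimality conditions for simple bilevel programs}
Consider the problem
\begin{equation}\label{SBLP}
\min\ f(x)\quad\text{subject to}\quad x\in\cC\cap\operatorname{argmin}\{\ip cz\mid z\in\Theta\},\tag{SBLP}
\end{equation}
and suppose that $0$ is feasible, so that $\bar x^*:=-c\in\cN(0)$. Under \eqref{LI}, the necessary condition in \cite[Theorems~5.3 and~5.4]{TQY} reads $0\in\partial_{\cC}f(0)+E(0)$. Since $D(0)$ can be much smaller than $E(0)$, one might expect the exact coderivative to give a sharper condition. For linear objectives it does not.

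\begin{theorem}\label{thm:opt}
Assume \eqref{LI}, and let $f=\ip g\cdot$ in \eqref{SBLP}. The following are equivalent:

{\rm(a)} $0\in\partial_{\cC}f(0)+D(0)$;

{\rm(b)} $0\in\partial_{\cC}f(0)+E(0)$;

{\rm(c)} $0\in g+\spn\{p_1,\ldots,p_k\}+\cone\{a_1,\ldots,a_m\}$.
\end{theorem}

\begin{proof}
The implications (a)$\Rightarrow$(b)$\Rightarrow$(c) follow from $D(0)\subset E(0)$ and $W(g)\subset g+\cone\{a_1,\ldots,a_m\}$.

Assume (c), and write $-g=y+\sum_i\nu_ia_i$ with $y\in K(0)$ and $\nu\ge0$. Let $\lambda$ minimize the norm of $v=y+\sum_i\lambda_ia_i$ over the box $0\le\lambda\le\nu$. Then $\ip{a_i}{v}\le0$ whenever $\lambda_i>0$, so $v\in W(y)\subset D(0)$. Also $\ip{a_i}{v}\ge0$ whenever $\lambda_i<\nu_i$, so
$$-v=g+\sum_i(\nu_i-\lambda_i)a_i\in W(g)=\partial_{\cC}f(0).$$
This proves (a).
\end{proof}

\end{document}
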